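# Limits of topological identification in trees of dynamical systems with independent noises

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the topology of a tree of linear dynamical systems can be learned from a single, indefinitely long record. The links are stable, possibly non-causal filters. The noises are mutually independent and jointly ergodic, with continuous positive spectra. Although the coherence distances determine the tree, we prove that with three or more nodes no identification procedure is consistent on this class. The loss is characterized exactly. Call a tree compatible if every node of the true rooted tree, together with its descendants, is connected in it. Any procedure that is consistent for smooth transfer functions and noises with summable cumulants returns, on some causal network with white noises, each compatible tree with probability tending to one along a sequence of horizons. Conversely, an explicit procedure of this kind asymptotically rejects all other trees. It also recovers the exact topology, with no mixing assumption, if the tails of the impulse responses decay at a prescribed rate, however slow.

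## I. Introduction

In many networks the signals at the nodes can be recorded, while the connections are unknown. For trees of noisy linear systems, Materassi and Innocenti [1] proved that the topology is the Minimum Spanning Tree (MST) of a distance built from the coherence function. They restrict neither the order nor the causality of the links, and they show that second order statistics do not reveal the root. To pass from exact spectra to data, they take for granted that spectral estimates converge as the horizon grows.

Later work has treated other graphs [2], [3] and finite horizons. The finite-horizon guarantees restrict the noises. For example, [4] assumes Gaussian signals with exponentially decaying correlations, and [5] assumes Gaussian or linear processes. Lower bounds such as [6], [7] concern the amount of data needed in Gaussian models. These results leave open whether some procedure, spectral or not, eventually finds the tree when the links are only stable and the noises only ergodic.

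Forecasting [8], density estimation [9], process discrimination [10] and independence testing at a fixed level [11] are known to have no universal solution for ergodic data. These are the closest negative results known to us, but their counterexamples need not respect a network structure. We impose that structure in a strong form, by asking for independent noises where [1] asks for uncorrelated ones. Independence makes empirical cross-correlations between the noises vanish at a universal rate, so some information does survive.

In this paper we determine what survives. The root, invisible to the spectra, turns out to decide the answer: a tree can always be ruled out if it disconnects the set formed by some node and its descendants, and no other tree can be. For a star rooted at its center, this excludes nothing.

Misleading a procedure on a sequence of time scales is the method of [8]–[10], and randomly perturbed rotations are used in [11]. The topological view of consistent testing comes from [12], [13], and the genericity of ergodic laws from [14]. The main new step is a device that lets independent noises imitate a different topology through arbitrarily small changes in the links.

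Section II gives the definitions. Section III proves the lower bound, and Section IV shows that it is attained. Examples and conclusions follow in Sections V and VI.

**Notation:**

- $\operatorname{av}(f)=\frac1{2\pi}\int_{-\pi}^{\pi}f$. Frequencies are taken modulo $2\pi$.
- $H(\lambda)=\sum_k h(k)e^{-ik\lambda}$ and $\|H\|_1=\sum_k|h(k)|$. A filter is stable if $\|H\|_1<\infty$.
- $\Phi_Y$: spectral density, with $E[Y(t+\tau)Y(t)^*]=\operatorname{av}(\Phi_Ye^{i\lambda\tau})$. A process is white if it is centered and $\Phi_Y\equiv1$.
- $\|Y\|_s=\operatorname{ess\,sup}\|\Phi_Y\|^{1/2}$. This is the least $c$ such that $E|\sum_t a_t^*Y(t)|^2\le c^2\sum_t|a_t|^2$ for all finite sequences $a_t$.
- $\Rightarrow$: convergence of finite-dimensional distributions.
- $d_N$: total variation distance between the laws of two processes on the times $1,\dots,N$.
- $w$: an i.i.d. standard Gaussian vector sequence, independent of everything else.
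- $b_\beta(\lambda)=b(\lambda/\beta)$, extended periodically, where $b$ is a fixed even $C^\infty$ function with $\mathbf 1_{[-1,1]}\le b\le\mathbf 1_{[-2,2]}$.

## II. Problem set up

Let $T$ be a tree on $\{1,\dots,n\}$, $n\ge3$, with root $r$. Let $v^-$ be the parent of $v$, and let $S_j$ consist of $j$ and its descendants. For $v\in S_j$, let $(j,v]$ be the set of nodes on the path from $j$ to $v$, with $j$ excluded. Following [1], consider the real signals

$$X_r=\varrho_r,\qquad X_v=H_vX_{v^-}+\varrho_v\quad(v\ne r).\tag{1}$$

Thus $X=A\varrho$, where $A_{vj}=\prod_{e\in(j,v]}H_e$ for $v\in S_j$ and $A_{vj}=0$ otherwise.

**Definition 1.** The network (1) is *admissible* if

- each $H_v$ is stable and not identically zero;
- the noises are centered and mutually independent, with continuous, strictly positive spectral densities;
- the vector process $\varrho$ is strictly stationary and ergodic.

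It is *regular* if, in addition, each $H_v(\lambda)$ is $C^\infty$ and the noises have finite moments and absolutely summable cumulants of every order. Causality is required in neither case.

The cumulant condition is the classical hypothesis of spectral estimation [16].

Suppose that $c$ is interior to the path of $T$ between $a$ and $v$. After possibly exchanging $a$ and $v$, there is a child $j$ of $c$ with $v\in S_j$ and $a\notin S_j$. Hence

$$X_v=A_{vc}X_c+Y,\qquad Y\text{ independent of }(X_a,X_c).\tag{2}$$

Write $\Phi_{av}$ for the entries of $\Phi_X$. By (2), the coherences $C_{av}=|\Phi_{av}|^2/(\Phi_{aa}\Phi_{vv})$ satisfy

$$C_{av}=C_{ac}C_{cv}.\tag{3}$$

Coherences of distinct nodes are less than one, since $\Phi_X$ is positive definite. For the distance $\operatorname{av}(1-C_{av})^{1/2}$, two non-adjacent nodes are therefore farther apart than the ends of any link on the path between them. This gives the result of [1] that $T$ is the unique MST.

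**Definition 2.** A *procedure* is a sequence of measurable, possibly randomized maps $\hat T_N$ from $X(1),\dots,X(N)$ to unrooted trees on the nodes. It is *consistent* on a network if $\Pr(\hat T_N=T)\to1$. It is *sound* if it is consistent on every regular network.

The MST procedure with a standard spectral estimate is sound, as Lemma 11(d) will confirm.

**Definition 3.** A tree $T'$ on the same nodes is *compatible* with the rooted tree $T$ if every $S_j$ induces a connected subgraph of $T'$. The set of compatible trees is $\mathcal C(T)$.

**Proposition 4.** If $c_v$ is the number of children of $v$, then

$$|\mathcal C(T)|=\frac1n\prod_v|S_v|^{c_v}\ge n-1.$$

A link belongs to every compatible tree if and only if its two ends form a set $S_v$.

*Proof.* A compatible tree is specified by choosing, for each $v$, the links that join the block $\{v\}$ and the blocks $S_j$, $j^-=v$, into a tree. Blocks of sizes $n_1,\dots,n_m$ can be so joined in $(\sum n_i)^{m-2}\prod n_i$ ways [17]. Node $v$ thus contributes the factor $|S_v|^{c_v-1}\prod_{j^-=v}|S_j|$. Multiplying gives the formula, and the factor of the root is at least $n-1$.

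A set $S_v$ of size two forces its link. Now let $\{v,j\}$ be a link of $T$ with $j^-=v$, and let $a$ be a third node of $S_v$. Replace the link by $\{v,a\}$ if $a\in S_j$, and by $\{a,j\}$ otherwise. The new tree is compatible. ∎

## III. Main result

We fix the rooted tree $T$ and argue by Baire category. Near any network on $T$ we first place a mixture of regular networks with topology $T'\in\mathcal C(T)$. A sound procedure recognizes $T'$ at some horizon $N$. We then reproduce that mixture, up to time $N$, by a network on $T$.

We start with three elementary facts.

**Lemma 5.**

(a) If $Y_k\Rightarrow Y$, $\sup_k\|Y_k\|_s<\infty$ and $\|H_k-H\|_1\to0$, then $H_kY_k\Rightarrow HY$.

(b) Let $Y_k\to Y$ in law in $\mathbb R^d$. Let $G_k,G$ be centered Gaussian vectors independent of them, with $\operatorname{Cov}G_k\to\operatorname{Cov}G\succ0$. Then $Y_k+G_k\to Y+G$ in total variation.

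(c) If $Y$ has a density in $\mathbb R^d$ and $G$ is independent of $Y$, then $cY+\gamma G\to Y$ in total variation as $c\to1$ and $\gamma\to0$.

*Proof.* For (a), truncate the impulse responses. The mean square error is small uniformly in $k$. For (b), $G_k\to G$ in total variation, so we may take $G_k=G$. The densities of the sums then converge pointwise, and Scheffé's lemma applies. Part (c) follows from the continuity of translations and dilations in $L^1$. ∎

Let $\mathcal M$ be the set of pairs (filters, noise laws) on $T$ with the following properties:

- the filters are causal and stable;
- the noises are independent, strictly stationary, white and symmetric, meaning that $-\varrho_j$ has the law of $\varrho_j$;
- every finite window of $X$ has a density.

Ergodicity is not required. We give $\mathcal M$ the metric

$$\sum_v\|H_v-H'_v\|_1+\sum_{N\ge1}2^{-N}\Big(d_N(X,X')+\sum_j\min\{1,W_N(\varrho_j,\varrho_j')\}\Big),$$

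where $W_N$ is the quadratic Wasserstein distance between windows of length $N$. The variances are fixed, so for a limit in $\mathcal M$ convergence in every $W_N$ is equivalent to $\Rightarrow$.

A *carrier* is a real trigonometric polynomial $q$ with only odd harmonics and $\operatorname{av}(q^2)=1$. The normalized Fourier sums of a square wave are carriers that converge almost everywhere to $\pm1$.

Let $\mathcal D\subset\mathcal M$ consist of the points whose filters are non-zero with finite impulse response, and whose noises have the form

$$\varrho_j=s_j\zeta_j,\qquad s_j=q(\varphi_j).\tag{4}$$

Here $q$ is a carrier, the $\varphi_j$ are uniform angles, the $\zeta_j$ are stationary, white and symmetric, and all of these are independent.

**Lemma 6.** The space $\mathcal M$ is complete, $\mathcal D$ is dense, and the points with ergodic $\varrho$ form a dense $G_\delta$ set.

*Proof.* Along a Cauchy sequence, the filters converge in $\ell^1$ and the noise windows converge in Wasserstein distance. The limit noises are stationary, white and symmetric. By Lemma 5(a), the outputs converge in law to the output of the limit network. Their windows are Cauchy in total variation, so they converge in that distance and their limits have densities.

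For the density claims, put $\varrho^\gamma=\sqrt{1-\gamma^2}\,\varrho+\gamma w$. By Lemma 5(c), $(H,\varrho^\gamma)\to(H,\varrho)$ as $\gamma\to0$. It is therefore enough to approximate $(H,\varrho^\gamma)$ for fixed $\gamma>0$. Note that the windows of $Aw$ are nonsingular.

To obtain points of $\mathcal D$, approximate $H$ by non-zero causal finite filters, take $\zeta=\varrho^\gamma$, and let $q$ tend to the square wave. Conditionally on the angles, Lemma 5(a),(b) gives convergence in every $d_N$. The limiting signs are immaterial by symmetry.

To obtain ergodic points, cut the time axis independently at each step with probability $p$, and use an independent copy of $\varrho_j$ on each interval. Do this independently for each $j$. The resulting noises are white, symmetric and mixing, and they converge in law to $\varrho$ as $p\to0$. Substitute them for $\varrho$ in $\varrho^\gamma$ and apply Lemma 5(a),(b).

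Finally, $\varrho$ is ergodic if and only if $\inf_N\operatorname{Var}\big(N^{-1}\sum_{t=1}^Nf(\varrho(t+\cdot))\big)=0$ for every $f$ in a suitable countable family of bounded continuous functions of finitely many samples. Each variance is continuous on $\mathcal M$, so this is a $G_\delta$ condition. ∎

The next lemma builds the mixture. Each noise is concentrated on its own narrow, randomly placed frequency bands. On the bands of node $j$ only the nodes of $S_j$ carry a large signal, and that signal can be routed along any tree connecting $S_j$.

**Lemma 7.** Fix a point of $\mathcal D$, written as in (4), with output $X$. Fix $T'\in\mathcal C(T)$ and $\delta>0$. There is a sequence of families $(\Theta_j,U_j,Z^j)_{j\le n}$, independent over $j$ and independent of $s$, with the following properties.

(i) Given the random parameter $\Theta_j$, the scalar process $U_j$ and the vector process $Z^j$ are independent, centered and stationary. Conditionally, $Z^j$ is Gaussian, vanishes outside $S_j$, and has a continuous spectral density, which is $\succeq\delta^2I$ for $j=r$.

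(ii) Unconditionally, $\|U_j\|_s\le1$ and $\|Z^j\|_s\le2\delta$.

(iii) Along the sequence, $U_j\Rightarrow\zeta_j$, and the process

$$X^\sharp=A\operatorname{diag}(s)U+\sum_jZ^j\tag{5}$$

satisfies $d_N(X^\sharp,X+\delta w)\to0$ for every $N$.

(iv) With probability tending to one along the sequence, the law of $X^\sharp$ given $(\Theta,s)$ is that of a regular network with topology $T'$.

*Proof.* Along the sequence, a carrier $g=\sum_k g_ke^{ik\varphi}$ tends to the square wave and an integer $L$ tends to infinity. For each $(g,L)$ we choose $\kappa$, then $\beta$, then $p$, each sufficiently small.

*Step 1: the processes $U_j$.* We omit the index $j$. Let $\Theta=(\xi,\theta)$, where $\xi$ is a copy of $(\zeta(0),\dots,\zeta(L-1))$ and $\theta$ is an independent uniform angle.

Consider the following stationary Markov chain $(\varphi_t,u_t)$ on the circle times $\{0,\dots,L-1\}$. With probability $p$, the state is redrawn uniformly. Otherwise $u$ increases by one, except that $(\varphi,L-1)$ moves to $(\varphi+\theta,0)$.

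For each $k$ with $g_k\neq0$ and each $l$ modulo $L$, define a *line* $\omega$, a process and a coefficient by

$$\omega=\frac{k\theta+2\pi l}{L},\qquad \chi_\omega(t)=e^{i(k\varphi_t+\omega u_t)},\qquad c_\omega=\frac{g_k}{L}\sum_{u=0}^{L-1}\xi(u)e^{-i\omega u}.$$

Fourier inversion gives $g(\varphi_t)\xi(u_t)=\sum_\omega c_\omega\chi_\omega(t)$.

Given $\theta$, the variables $\chi_\omega(t)$ are centered and orthonormal, and $\chi_\omega(t+1)=e^{i\omega}\chi_\omega(t)$ unless a redraw occurs. The processes $\chi_\omega$ are thus uncorrelated, with covariances $(1-p)^{|\tau|}e^{i\omega\tau}$. Their spectral densities are $\mathcal P_p(\lambda-\omega)$, where $\mathcal P_p$ is a Poisson kernel with $\operatorname{av}(\mathcal P_p)=1$.

Pass each $c_\omega\chi_\omega$ through the filter $b_\beta(\lambda-\omega)$, and let $U$ be the sum. It is real, because the terms occur in conjugate pairs.

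Whiteness of $\zeta$ gives $E[|c_\omega|^2\mid\theta]=|g_k|^2/L$. Also, for fixed $k$ and any integrable periodic $f$,

$$E\sum_l f(\omega)=L\operatorname{av}(f).\tag{6}$$

The unconditional spectral density of $U$ is therefore the constant $\operatorname{av}(b_\beta^2\mathcal P_p)\le1$. In the same way,

$$E|U(t)-g(\varphi_t)\xi(u_t)|^2=\operatorname{av}\big((1-b_\beta)^2\mathcal P_p\big)\to0\quad\text{as }p\to0.$$

Except with probability at most $N(p+1/L)$, the window $1,\dots,N$ contains no redraw and no return of $u$ to zero. In that case $g(\varphi_t)\xi(u_t)$ is distributed on the window as $g(\varphi)\zeta(t)$, with $\varphi$ uniform. Since $\zeta$ is symmetric, $U\Rightarrow\zeta$.

*Step 2: the processes $Z^j$.* The *band* of a line $\omega$ is the set $|\lambda-\omega|\le8\beta$. Call $\omega$ *good* if $|H_v(\omega)|\ge\kappa$ for all $v\neq r$. Each $H_v$ has finitely many zeros, so for small $\kappa$ all lines are good with probability close to one. For small $\beta$ we have $|H_v|\ge\kappa/2$ on the band of every good line.

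Root $T'$ at $r$, and let $v'$ be the parent of $v$ in $T'$. For a good line $\omega$ of node $j$, define a matrix $G_\omega(\lambda)$ by

$$(G_\omega)_{vv'}=b_{2\beta}(\lambda-\omega)\frac{A_{vj}(\lambda)}{A_{v'j}(\lambda)}\qquad\text{if }v,v'\in S_j,\tag{7}$$

with all other entries zero. It is nilpotent, and $\|I-G_\omega\|^2\le C$ for a constant $C$ independent of $\beta$ and $\omega$. Let $I_{S_j}$ be the coordinate projection onto $S_j$, and put

$$D_\omega=I+C\,b_{4\beta}(\lambda-\omega)I_{S_j},\qquad \Delta_\omega=(I-G_\omega)^{-1}D_\omega(I-G_\omega)^{-*}-I.$$

The matrix $\Delta_\omega$ vanishes outside the band and outside $S_j\times S_j$, and it is bounded independently of $\beta$. It is also positive semidefinite. This is clear where $G_\omega=0$. Elsewhere the $S_j$-block of $D_\omega$ is $(1+C)I$, so $D_\omega\succeq(I-G_\omega)(I-G_\omega)^*$.

Let $Z^j$ be conditionally Gaussian with spectral density

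$$\delta^2\Big(\mathbf 1_{j=r}\,I+\sum_{\omega\text{ good line of }j}\Delta_\omega\Big).$$

The lines come in pairs $\pm\omega$, so this defines a real process. By (6), $E\sum_\omega\|\Delta_\omega(\lambda)\|=O(\beta)$ uniformly in $\lambda$. This proves (i) and (ii) for small $\beta$. It also shows that $\sum_jZ^j$ can be written as $\delta w$ plus an independent term whose variance tends to zero. Lemma 5(a),(b) now gives (iii).

*Step 3: the topology.* Almost surely, all lines of all nodes are distinct. Hence, with probability close to one, they are all good and their bands are disjoint. Condition on such a value of $\Theta$ and on $s$. Summing over the lines of all nodes, put

$$G=\sum_\omega G_\omega,\qquad D=I+\sum_\omega(D_\omega-I).$$

The entries $G_{vv'}$ are $C^\infty$ transfer functions with real impulse responses. None is identically zero, because the lines of $r$ contribute to every link of $T'$. Thus $X^\sharp$ satisfies (1) on $T'$ with noise vector $(I-G)X^\sharp$.

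The term $(I-G)\sum_jZ^j$ is Gaussian with the smooth diagonal spectral density $\delta^2D\succeq\delta^2I$. Its coordinates are therefore independent.

Since $S_j$ is connected in $T'$, exactly one node $a_j\in S_j$ has no $T'$-parent in $S_j$. The conditional spectrum of $U_j$ lies within $2\beta$ of its lines. There, by (7), the $j$-th column of $(I-G)A$ vanishes except in row $a_j$. So each $U_j$ enters exactly one noise, and the noises are mutually independent. Their spectral densities are continuous and positive.

Each chain is redrawn during a gap of length $d$ with probability $1-(1-p)^d$. It is therefore mixing, and joint cumulants of bounded functions of its state decay geometrically in the largest gap between the times involved. The noises are stable filterings of such functions, plus Gaussian processes with smooth spectra. They are thus jointly ergodic and have summable cumulants, which proves (iv). ∎

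To reproduce (5) on $T$, the scalar noise at node $j$ must deliver the whole vector $Z^j$ to $S_j$. It will store the necessary signals in rare time blocks. Small, very long delays in the links will read them out. The essential point is that the constant below does not depend on $N$.

**Lemma 8.** Fix a point of $\mathcal D$ and $\eta\in(0,1)$. There is a constant $C_*$ with the following property. For every $\delta>0$, every family satisfying Lemma 7(i),(ii), and every $N$, there is a network on $T$ with causal stable filters $H'$, independent stationary symmetric noises $\varrho'_j=B_j+Y_j$, and output $X'$, such that

$$\|H_v'-H_v\|_1\le\eta,\qquad \|B_j\|_s\le1,\qquad\|Y_j\|_s\le C_*\delta,$$

$$d_N(B_j,s_jU_j)\le\eta,\qquad d_N(X',X^\sharp)\le\eta.$$

*Proof. Step 1: the filters.* Choose distinct primes $K_v$, $v\ne r$, with $n\sum_v1/K_v<\eta/4$, and let $K$ be their product.

Call an angle $\theta'$ *resonant* if $k\theta'$ is within $2\alpha$ of $(2\pi/K)\mathbb Z$ for some harmonic $k$ of the carrier $q$ in (4). Choose $0<\alpha<\pi/(2K)$ so that a uniform angle is resonant with probability less than $\eta/(4n)$. Put

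$$\Pi_v(x)=\sum_{l=0}^{K/K_v-1}b_\alpha\big(x-2\pi lK_v/K\big).$$

This function is smooth and even, so it defines a real stable filter. Choose $\varepsilon>0$ with $\varepsilon\|\Pi_v\|_1\le\eta$ for all $v$. None of these choices depends on $\delta$, on the family, or on $N$.

For a large integer $M$, define

$$J(\lambda)=\varepsilon e^{-i\lambda KM^2},\qquad F_v(\lambda)=J(\lambda)\Pi_v(M\lambda),\qquad H_v''=H_v+F_v.$$

Let $H'_v$ be the causal part of $H''_v$. Then $\|H'_v-H_v\|_1\le\eta$. Only the coefficients of $\Pi_v$ with index below $-KM$ are discarded, so

$$\|H_v'-H_v''\|_1\to0\quad\text{as }M\to\infty.\tag{8}$$

*Step 2: the noises.* Independently for each $j$, draw $o_j$ uniformly from $\{0,\dots,KM-1\}$, and draw uniform angles $\theta_j',\varphi_j'$. Write $t+o_j=mM+u$ with $0\le u<M$. For a set $\Gamma$ of non-root nodes, define

$$B_j(t)=q(\varphi_j'+m\theta_j')\,U_j(u),\qquad \sigma_\Gamma(t)=\prod_{e\in\Gamma}K_e\mathbf 1\{K_e\text{ divides }m\}.$$

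Given $\Theta_j$, let $\tilde Z^j$ be an independent Gaussian process whose spectral density is that of $Z^j$ multiplied by $(\pi/\alpha)\mathbf 1_\Lambda$, where

$$\Lambda=\{\lambda: M\lambda\in[-\alpha,\alpha]\bmod2\pi\}.$$

The multiplier has period $2\pi/M$ and average one. Hence the conditional covariances of $\tilde Z^j$ tend to those of $Z^j$ as $M\to\infty$.

Let $A^J$ be the transfer matrix of the network on $T$ with filters $H_v+J$. The process $y^j=(A^J)^{-1}\tilde Z^j$ vanishes outside $S_j$. Set

$$Y_j=\sum_{v\in S_j}\sigma_{(j,v]}\cdot\big(J^{-|(j,v]|}y^j_v\big).\tag{9}$$

The pair $(t+o_j\bmod KM,\ \varphi_j'+m\theta_j')$ is a stationary process independent of $(U_j,y^j)$, so $B_j+Y_j$ is stationary. It is symmetric, as one sees by adding $\pi$ to $\varphi'_j$ and changing the sign of $\tilde Z^j$. The noises of different nodes are independent.

The variables $q(\varphi'_j+m\theta'_j)$, $m\in\mathbb Z$, are orthonormal. Conditioning on $o_j$ and summing over blocks gives $\|B_j\|_s\le\|U_j\|_s\le1$.

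Moreover, $\|\tilde Z^j\|_s\le2\delta\sqrt{\pi/\alpha}$ and $|\sigma_\Gamma|\le K$, while the norms of $J^{-1}$ and $(A^J)^{-1}$ are bounded independently of $M$. This gives $\|Y_j\|_s\le C_*\delta$ with $C_*$ as required.

*Step 3: reading the stored signals.* If $y$ has its spectrum in $\Lambda$, then for each fixed $o_j$

$$F_e(\sigma_\Gamma\, y)=\sigma_{\Gamma\setminus\{e\}}\,Jy.\tag{10}$$

To see this, expand $\sigma_\Gamma$ as the sum of the exponentials $e^{ixm}$ with $x=2\pi\sum_{v\in\Gamma}k_v/K_v$ and $0\le k_v<K_v$. The filter $\Pi_e(M\lambda)$ maps $e^{ixm}y$ to $e^{ixm}$ times the output of $\Pi_e(x+M\lambda)$ on $y$. On $\Lambda$, this transfer function equals one if $e\notin\Gamma$ or $k_e=0$, and zero otherwise. Finally, the delay in $J$ is a multiple of the period $KM$ of $\sigma_\Gamma$.

Let $\ell$ be the sum of the largest lags of the filters $H_v$. Let $\mathcal E$ be the event that, for every $j$,

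- the times $1-\ell,\dots,N$ have the same block index $m$;
- no $K_v$ divides this index;
- $\theta_j'$ is not resonant.

This event depends only on $(o,\theta')$, and

$$\Pr(\mathcal E^c)\le n(N+\ell)/M+\eta/2.\tag{11}$$

On $\mathcal E$, we compute the output of the network with filters $H''$ at the times $1,\dots,N$. Take $a\in S_j$. Expanding the product of the filters along $(j,a]$ and using (10), we find that an input $\sigma_\Gamma y$ at $j$ produces at $a$ the signal

$$\sum_{\Gamma'\subset(j,a]}\Big(\prod_{e\in(j,a]\setminus\Gamma'}H_e\Big)\big(\sigma_{\Gamma\setminus\Gamma'}\,J^{|\Gamma'|}y\big).$$

At the times $1-\ell,\dots,N$, the factor $\sigma_{\Gamma\setminus\Gamma'}$ is one if $\Gamma\subset\Gamma'$ and zero otherwise. For $\Gamma=(j,v]$, the sum therefore reduces to $A^J_{av}J^{|\Gamma|}y$. By (9), the input $Y_j$ produces exactly $A^Jy^j=\tilde Z^j$.

Since $\theta_j'$ is not resonant, $\Pi_e(k\theta_j')=0$ for every harmonic $k$ of $q$. Thus $F_eB_j=0$, and $B_j$ produces $A_{aj}B_j$ at $a$. Given $(\Theta,o,\theta')$, the process $B_j$ has the law of $s_jU_j$ at the times $1-\ell,\dots,N$. With (11), this gives $d_N(B_j,s_jU_j)\le\eta$ for large $M$.

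*Step 4: passage to the limit.* Fix $\Theta$, condition on arbitrary values of $(o,\theta')$ in $\mathcal E$, and let $M\to\infty$. If $A'$ is the transfer matrix of $H'$, then $X'=A'B+A'Y$. The two terms are conditionally independent, and the second is Gaussian.

The conditional variances of $B_j(t)$ and $Y_j(t)$ are bounded uniformly in $t$, $M$, $o$ and $\theta'$. By (8), replacing $H''$ with $H'$ therefore changes each term by $o(1)$ in mean square.

On the window $1,\dots,N$, it follows that $A'B$ converges in law to $A\operatorname{diag}(s)U$. The covariance of $A'Y$ converges to that of $\sum_jZ^j$, which is nonsingular by (i). By Lemma 5(b), the conditional total variation distance from $X^\sharp$ tends to zero, uniformly on $\mathcal E$. Bounded convergence in $\Theta$ and (11) give $d_N(X',X^\sharp)\le\eta$ for large $M$. ∎

We can now prove the lower bound.

**Theorem 9.** Let $\hat T_N$ be a sound procedure. Fix a rooted tree $T$, non-zero causal stable filters $H_v^\circ$, and $\varepsilon_0>0$. There is an admissible network on $T$, with white noises and causal filters satisfying $\|H_v-H_v^\circ\|_1<\varepsilon_0$, such that

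$$\limsup_{N\to\infty}\Pr(\hat T_N=T')=1\qquad\text{for every }T'\in\mathcal C(T).$$

*Proof.* For $T'\in\mathcal C(T)$ and $k\ge1$, let $O_{T',k}\subset\mathcal M$ be the set on which $\Pr(\hat T_N=T')>1-1/k$ for some $N\ge k$. It is open, because these probabilities are continuous in $d_N$. We show that it is dense.

Fix a point $(H,\varrho)\in\mathcal D$, an integer $N_0$, and $\eta>0$ with $(n+3)\eta<1/k$. Take $C_*$ from Lemma 8. Using Lemma 5(c), choose $\delta>0$ such that

$$C_*\delta\le\eta,\qquad(1+C_*\delta)^2\le\frac1{1-\eta},\qquad d_{N_0}(X+\delta w,X)\le\eta.$$

Choose a family far enough along the sequence of Lemma 7 that

- $d_{N_0}(X^\sharp,X)\le2\eta$;
- the windows of length $N_0$ of $s_jU_j$ and $\varrho_j$ are within $\eta$ in Prokhorov distance;
- the event in (iv) has probability greater than $1-\eta$.

By soundness and bounded convergence, there is $N\ge\max(k,N_0)$ at which the procedure, applied to $X^\sharp$, returns $T'$ with probability at least $1-\eta$. Apply Lemma 8 with this $N$.

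Two adjustments place the resulting network in $\mathcal M$. The spectral density $f_j$ of $\varrho'_j$ is at most $1/(1-\eta)$. Independently for each $j$, with probability $\eta$, replace the whole process $\varrho'_j$ by a centered Gaussian process with spectral density $(1-(1-\eta)f_j)/\eta$. The new noises $\varrho''_j$ are exactly white, and the output is within $(n+1)\eta$ of $X^\sharp$ in $d_N$.

Next, replace $\varrho''$ by $\sqrt{1-\gamma^2}\,\varrho''+\gamma w$, so that all output windows have densities. The new output is within $(n+1)\eta$ of $\sqrt{1-\gamma^2}X^\sharp+\gamma A'w$ in $d_N$. The windows of $X^\sharp$ have densities. By Lemma 5(c), for small $\gamma\le\eta$ the output is therefore within $(n+2)\eta$ of $X^\sharp$.

On this network the procedure returns $T'$ at time $N$ with probability at least $1-(n+3)\eta$, so the network belongs to $O_{T',k}$. Now let $\eta\to0$ and $N_0\to\infty$. The filters converge to $H$, the noises converge in law to $\varrho$, and the outputs converge to $X$ in total variation on every fixed window. Since $\mathcal D$ is dense, so is $O_{T',k}$.

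By Lemma 6 and Baire's theorem, the ergodic points lying in every $O_{T',k}$ are dense. Choose one close to the point with filters $H^\circ$ and noise $w$. If it is close enough, its filters are non-zero and within $\varepsilon_0$ of $H^\circ$. ∎

**Corollary 10.** For $n\ge3$, no procedure is consistent on all admissible networks. No estimator of the coherence distances converges in probability to their true values on all admissible networks.

*Proof.* Such a procedure would be sound, which contradicts Theorem 9 because $|\mathcal C(T)|\ge2$. The MST of consistent distance estimates would be such a procedure. ∎

## IV. Sharpness of the bound

We now construct a sound procedure that asymptotically rejects every incompatible tree. It uses partial cross-spectra, a standard tool for graphical models of time series [15]. We leave them unnormalized, so that a noise keeps its weight even when its power is concentrated on a few frequencies.

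Let $L\le N^{1/4}$ and $N'=N-L+1$. For a scalar process $Y$, define $\hat Y(\lambda)\in\mathbb C^{N'}$ by

$$\hat Y(\lambda)_k=\frac1{\sqrt{N'L}}\sum_{u=0}^{L-1}Y(k+u)e^{-i\lambda u},\qquad k=1,\dots,N'.$$

Then $\hat\Phi_{av}=\langle\hat X_a,\hat X_v\rangle$ is the usual averaged periodogram. Let $P_c$ be the projection onto the orthogonal complement of $\hat X_c(\lambda)$. For a tree $T'$, put

$$Q_L(T')=\sum\operatorname{av}\big|\langle P_c\hat X_v,P_c\hat X_a\rangle\big|,$$

where the sum runs over the triples with $c$ interior to the path of $T'$ between $a$ and $v$. Let $Q_\infty(T')$ be the same sum with each inner product replaced by $\Phi_{va}-\Phi_{vc}\Phi_{ca}/\Phi_{cc}$. Finally, let

$$\epsilon_L=L^{-1/4}+\sum_{v\ne r}\sum_{|k|>\sqrt L}|h_v(k)|.$$

**Lemma 11.** The following hold for every admissible network.

(a) $E\,Q_L(T)=O(\epsilon_L)$, uniformly in $N\ge L^4$.

(b) If $T'\notin\mathcal C(T)$, there is $c_0>0$ with $\Pr(Q_L(T')>c_0)\to1$ as $L\to\infty$, $N\ge L^4$.

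(c) If $T'\neq T$, then almost surely $\lim_{L\to\infty}\lim_{N\to\infty}Q_L(T')=Q_\infty(T')>0$.

(d) If the network is regular, then $\sup_\lambda\|\hat\Phi-\Phi_X\|\to0$ in probability as $L\to\infty$, $N\ge L^4$.

*Proof.* The definition of $\|\cdot\|_s$ gives $E\|\hat Y\|^2\le\|Y\|_s^2$. A delay by $k$ changes at most $2\min(|k|,L)$ terms of each windowed sum, apart from the factor $e^{-i\lambda k}$. Hence

$$\big(E\|\widehat{HY}-H(\lambda)\hat Y\|^2\big)^{1/2}\le\|Y\|_s\sum_k|h(k)|\sqrt{2\min(|k|/L,1)}.\tag{12}$$

This is $O(\epsilon_L)$ for a link filter and, by iteration, for a product of link filters.

Let $x$ be a random vector independent of $Y$. Then $\langle\hat Y,x\rangle$ is a linear form in $Y$ whose coefficients have squared norm at most $L\|x\|^2/N'$, by Young's convolution inequality. So

$$E|\langle\hat Y,x\rangle|^2\le\frac L{N'}\|Y\|_s^2\,E\|x\|^2.\tag{13}$$

Below, $\approx$ means equality up to a term whose expected modulus is $O(\epsilon_L)$, uniformly in $\lambda$ and $N$.

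(a) By (2), (12) and (13), each triple of $T$ satisfies

$$\langle P_c\hat X_v,P_c\hat X_a\rangle\approx\langle\hat Y,P_c\hat X_a\rangle\approx0.$$

(b) Some $S_a$ is disconnected in $T'$. Since it is connected in $T$, it contains a link $\{j,v\}$ of $T$, with $j=v^-$, whose path in $T'$ visits a node $c\notin S_a$. In particular $c\notin S_j$.

The noise $\varrho_v$ is independent of $(X_j,X_c)$, so

$$\langle P_c\hat X_v,P_c\hat X_j\rangle\approx H_v(\lambda)\|P_c\hat X_j\|^2.$$

Write $X_j=\varrho_j+Y$. The noise $\varrho_j$ is independent of $(Y,X_c)$. Apply (13) with $x=P_c\hat Y$, and with $x$ the unit vector along $\hat X_c$ (zero if $\hat X_c=0$). This gives

$$\|P_c\hat X_j\|^2\ge\|P_c\hat\varrho_j\|^2+2\operatorname{Re}\langle\hat\varrho_j,P_c\hat Y\rangle\approx\|\hat\varrho_j\|^2.$$

Thus $Q_L(T')$ is at least $\operatorname{av}(|H_v|\,\|\hat\varrho_j\|^2)$, up to a term that vanishes in probability.

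For $\tau\ge0$, the $\tau$-th Fourier coefficient of the even function $\|\hat\varrho_j(\lambda)\|^2$ is

$$\frac1L\sum_{u=0}^{L-1-\tau}\frac1{N'}\sum_{k=1}^{N'}\varrho_j(k+u)\varrho_j(k+u+\tau).$$

By stationarity and the ergodic theorem, it converges in $L^1$ to the covariance of $\varrho_j$ at lag $\tau$. Approximating $|H_v|$ uniformly by trigonometric polynomials, we obtain, in probability,

$$\operatorname{av}(|H_v|\,\|\hat\varrho_j\|^2)\to\operatorname{av}(|H_v|\Phi_{\varrho_j})>0.$$

(c) For fixed $L$, the ergodic theorem shows that $\hat\Phi$ converges almost surely, uniformly in $\lambda$, to the $L$-th Fejér mean of $\Phi_X$. These means are positive definite and converge uniformly to $\Phi_X$. This identifies the limit.

For positivity, take a link $\{a,v\}$ of $T$ absent from $T'$, and a node $c$ interior to its path in $T'$. If $Q_\infty(T')=0$, then $C_{av}=C_{ac}C_{cv}$ everywhere. In $T$, one end of the link, say $a$, lies between $c$ and the other end. By (3), $C_{cv}=C_{ca}C_{av}$, so $C_{av}=C_{ac}^2C_{av}$. This is impossible, since $C_{ac}<1$ and $C_{av}\not\equiv0$.

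(d) The second and fourth cumulants of $X$ are summable. Hence $N'^{-1}\sum_kX_a(k+u)X_v(k+u')$ has variance $O(1/N)$, uniformly in $u,u'$. The expected uniform distance between $\hat\Phi$ and the Fejér mean is therefore $O(LN^{-1/2})$, which tends to zero. ∎

**Theorem 12.** Fix any positive function $\psi$ decreasing to zero. There is a sound procedure such that, on every admissible network,

$$\Pr\big(\hat T_N\in\mathcal C(T)\big)\to1.$$

The same procedure is consistent on every admissible network whose impulse responses satisfy $\sum_{|k|>m}|h_v(k)|=O(\psi(m))$.

*Proof.* Choose increasing integers $L_i\ge256^i$ with $\psi(\sqrt{L_i})\le4^{-i}$. For large $N$, let $i_N$ be the largest $i$ with $L_i\le N^{1/4}$. Let $\hat T_N$ minimize

$$\operatorname{score}(T')=\sum_{i=1}^{i_N}2^iQ_{L_i}(T'),$$

with ties broken in a fixed order. No knowledge of the root is used.

Since $\epsilon_L\to0$, Lemma 11(a) gives $E\operatorname{score}(T)=o(2^{i_N})$. If $T'$ is incompatible, Lemma 11(b) gives $\operatorname{score}(T')\ge c_02^{i_N}$ with probability tending to one. This proves the first claim.

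On a regular network, Lemma 11(c),(d) gives a bound of the same form for every $T'\ne T$. So the procedure is sound.

Under the tail condition, $\epsilon_{L_i}=O(4^{-i})$, and $E\operatorname{score}(T)$ stays bounded. For $T'\ne T$ and each sufficiently large fixed $i$, Lemma 11(c) gives $\operatorname{score}(T')\ge2^{i-1}Q_\infty(T')$ with probability tending to one. Thus $\operatorname{score}(T')\to\infty$ in probability, and the procedure is consistent. ∎

The choice $\psi(m)=1/m$ covers all stable rational links, whatever their orders. In particular, the perturbation of the filters in Theorem 9 can be made arbitrarily small, but it cannot be omitted.

## V. Examples

By Theorems 9 and 12, $\mathcal C(T)$ is exactly the worst-case ambiguity of the best sound procedure. Proposition 4 gives its size.

| Rooted tree | Compatible trees | Links common to all |
|---|---|---|
| Star rooted at its center | $n^{n-2}$, that is, all trees | none |
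| Chain $1\to2\to\cdots\to n$ | $(n-1)!$ | $\{n-1,n\}$ |
| Ten-node tree of [1], rooted at node 1 | $810\,000$ out of $10^8$ | none |

For the star, every sound procedure returns every labeled tree, each with probability tending to one along some subsequence, on one fixed network. The links of that network can be as close to unit gains as we wish.

The chain can be mistaken for the star centered at $n$. The star centered at $1$, on the other hand, is asymptotically rejected by the procedure of Theorem 12.

The role of the root is already visible for the path $1-2-3$. Rooted at $1$, it can be confused only with $1-3-2$. Rooted at $3$, it can be confused only with $2-1-3$. Rooted at $2$, it can be confused with both. This agrees with the change of root in [1], which keeps the noises uncorrelated but need not keep them independent.

## VI. Conclusions

The convergence of the estimates used in [1] is an additional hypothesis, and no change of algorithm can remove it, even for independent ergodic noises. With arbitrary stable links, what a sound procedure can guarantee is exactly that each node stays connected with its descendants. Any prescribed decay rate for the tails of the impulse responses restores full identification.

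Two questions remain. The network in Theorem 9 is causal, but the regular networks it imitates use non-causal links, as the model of [1] allows. The theorem therefore does not decide whether a procedure designed only for causal networks can be consistent on all of them. Also, the procedure of Theorem 12 searches over all trees, and we do not know whether its guarantees can be obtained in time polynomial in $n$.
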